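Claude

*Autonomous unpublished manuscript*

*Article*

# Optimal Subsampling for Upper Expectation Regression with Tied Groups and Growing Dimension

**Abstract:** Upper expectation regression fits a common slope to $k$ groups of $n$ observations by minimizing the largest group loss. The existing limit theorem for its Poisson subsample version needs a fixed $k$, a fixed dimension $p$, and one group whose error variance is strictly the largest. In this article, we remove these three requirements for sub-Gaussian data with centered covariates, a common covariate covariance, and sampling probabilities no smaller than a constant multiple of the uniform ones. With about $r$ points sampled per group and $L=\log(kn)$, we assume $(p+L^2)L^3=o(r)$. If the errors or the covariates are symmetric, and the sampling rule respects this symmetry, then any fixed number of contrasts, studentized with the multipliers of the mini-max problem, are asymptotically standard normal. No separation of the group variances is needed. Without symmetry, we find the limit law when $p^2\log(2k)=o(r)$ and show that normality can fail. For a growing number of groups that differ only in their intercepts, the estimator uses a single group exactly when $p^2\log k=o(r)$. At this threshold, the number of groups used converges to one plus a Poisson variable. For such groups, at and moderately above the threshold, we derive the asymptotic prediction loss and the form of the sampling probabilities that minimize it.

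**Keywords:** upper expectation; mini-max regression; Poisson subsampling; growing dimension; distribution heterogeneity

**MSC:** 62J05; 62E20; 62D05

## 1. Introduction

Large datasets are often assembled from many sources or periods, and the error distribution of a regression model may change from one to the next. The same datasets tend to contain many covariates and to be costly to process in full. A useful theory should therefore allow many groups, many covariates, and estimation from a subsample.

Sublinear expectations [1] describe uncertainty about a distribution. In this framework, ref. [2] introduced $k$-sample upper expectation regression and proved asymptotic normality when one group is strictly the worst. Maximin effects [3] and group distributionally robust optimization [4] use related criteria. Ref. [5] gave regret bounds for many groups and noted that worst-group least squares reduces to one group when its variance dominates. Ref. [6] derived limit laws for the optimal value of a mini-max program. Refs. [7,8] showed that similar sources can produce non-normal estimators and constructed intervals by perturbation. These two papers allow the regression function to vary between sources, and [8] allows a dimension of smaller order than the cube root of the sample size.

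On the computational side, refs. [9,10] chose subsampling probabilities by minimizing an asymptotic variance. Liu [11], the work closest to ours, brought this method to upper expectation regression with group-specific intercepts. Theorem 5 of [11] states that the subsample estimator is asymptotically normal, with the sandwich covariance of the group of largest variance. Its proof fixes $k$ and $p$ and requires that group to be unique. However, a subsample of size $r$ determines each variance only to order $r^{-1/2}$, so near ties are to be expected when there are many groups.

Our main result, Theorem 3, is a central limit theorem for the same estimator with no separation of the variances. The number of groups may grow faster than any power of $r$, and $p$ may be as large as $r$ up to logarithmic factors in the total sample size. The one-group covariance is replaced by a covariance built from the multipliers of the mini-max problem. We assume sub-Gaussian tails, where [11] assumes finitely many moments, and centered covariates with a common covariance. We also need a sign symmetry, which cannot be dropped in general. Theorem 2 gives the limit without symmetry when $p^2\log(2k)=o(r)$.

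We also determine where the one-group description stops being correct. For many groups that differ only in their intercepts, the boundary is $p^2\log k\asymp r$ (Theorem 4). Beyond it, the estimator averages many groups. Moderately above it, the leading term of the prediction loss no longer depends on $p$, and the optimal sampling rule changes (Theorem 5). We know of no earlier limit theory for this estimator that allows ties together with growing $k$ and $p$.

Several tools are borrowed. We delete one group at a time, in the spirit of the leave-one-out analysis in [12], and use Gaussian anti-concentration of the kind studied in [13]. The limiting weights are a version of the sparsemax map [14], which was combined with Gumbel noise in [15]. The bias in Theorem 2 is an instance of the winner's curse [16].

Section 2 describes the model and the group weights. Section 3 presents the subsample estimator and its limit theory. Section 4 treats the sampling probabilities and implementation. Section 5 gives two examples, and Section 6 concludes. The proofs are in Appendix A.

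## 2. Upper Expectation Regression Model

### 2.1. Preliminaries

We observe

$$y_{ij}=\beta_0'x_{ij}+\mu_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n,\tag{1}$$

where $x_{ij}\in\mathbb R^p$. Write $E_i$ for expectation in group $i$ and $\sigma_i^2=E_ie^2$.

**Assumption 1.** *The pairs $(x_{ij},e_{ij})$ are independent, and identically distributed within each group. There is a constant $K$ such that, for every $i$:*

1. *$E_ix=0$ and $E_ixx'=\Sigma$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$;*
2. *$E_i\exp(v'x)\le\exp(K\|v\|^2)$ and $E_i[\exp(se)\mid x]\le\exp(Ks^2)$ for all $v\in\mathbb R^p$ and $s\in\mathbb R$;*
3. *$E_i[e^2\mid x]\ge1/K$ and $\operatorname{Var}_i(e^2)\ge1/K$.*

In particular, $E_i[e\mid x]=0$. Following [11], let $\hat\mu_i$ be the intercept of the least squares fit in group $i$. All results also hold with $\hat\mu_i=\mu_i$ when the intercepts are known. The full-data estimator is

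$$\hat\beta_N=\arg\min_{\beta\in\mathbb R^p}\max_{i\le k}\frac1n\sum_{j=1}^n(y_{ij}-\beta'x_{ij}-\hat\mu_i)^2.$$

### 2.2. Group Weights

Let $\Lambda=\{\lambda\in[0,1]^k:\sum_i\lambda_i=1\}$. For strictly convex quadratics $f_1,\dots,f_k$, the minimax theorem gives

$$\min_\beta\max_if_i(\beta)=\max_{\lambda\in\Lambda}\min_\beta\sum_i\lambda_if_i(\beta).\tag{2}$$

We call any maximizer $\lambda$ a *weight vector*, and we call group $i$ *active* if $\lambda_i>0$. The mini-max solution minimizes $\sum_i\lambda_if_i$, and every active group attains the largest loss there. The weights are the Lagrange multipliers for minimizing $\tau$ subject to $f_i(\beta)\le\tau$, so a convex solver returns them with the estimate.

## 3. General Poisson Subsampling

### 3.1. Poisson Subsampling Method

Given the data, draw independent indicators $\delta_{ij}\sim\text{Bernoulli}(\pi_{ij})$ and put $w_{ij}=\delta_{ij}/\pi_{ij}$. The estimator of [11] is

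$$\tilde\beta=\arg\min_\beta\max_iQ_i^*(\beta),\qquad Q_i^*(\beta)=\frac1n\sum_jw_{ij}(y_{ij}-\beta'x_{ij}-\hat\mu_i)^2.\tag{3}$$

Let $\tilde\lambda$ be any weight vector of (3), and let $\tilde e_{ij}=y_{ij}-\tilde\beta'x_{ij}-\hat\mu_i$. Define

$$H_i=\frac1n\sum_jw_{ij}x_{ij}x_{ij}',\qquad \tilde V_i=\frac1{n^2}\sum_jw_{ij}^2\tilde e_{ij}^2x_{ij}x_{ij}',$$

$$\tilde V=\Big(\sum_i\tilde\lambda_iH_i\Big)^{-1}\Big(\sum_i\tilde\lambda_i^2\tilde V_i\Big)\Big(\sum_i\tilde\lambda_iH_i\Big)^{-1}.\tag{4}$$

For a fixed $d$ and a nonrandom $d\times p$ matrix $A$ with orthonormal rows, put

$$T=(A\tilde VA')^{-1/2}A(\tilde\beta-\beta_0).$$

When $p$ is fixed, one may take $A=I_p$. Under our assumptions, all these inverses exist with probability tending to one.

### 3.2. Theoretical Properties

Put $N=kn$, $L=\log N$ and $\ell=\log(2k)$. Limits are taken as $r\to\infty$, and everything except $K$ and $d$ may depend on $r$. Probabilities refer to the data and the sampling together.

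**Assumption 2.** *We have $r\le n$ and $\pi_{ij}=\pi_i(x_{ij},e_{ij})$, for nonrandom functions satisfying $r/(Kn)\le\pi_i\le1$ and $E_i\pi_i\le Kr/n$.*

**Assumption 3.** *$(p+L^2)L^3=o(r)$.*

**Assumption 4.** *For each $i$, one of the maps $(x,e)\mapsto(x,-e)$ and $(x,e)\mapsto(-x,e)$ preserves both the distribution in group $i$ and the function $\pi_i$.*

The lower bound in Assumption 2 corresponds to Assumption 5 of [11]. The range of $p$ in Assumption 3 is the largest possible apart from logarithms: if $k=1$ and $p>2Kr$, then (3) has no unique solution with probability tending to one. Assumption 4 is used only in Theorems 3 and 4(c).

Define

$$\Gamma_i=\frac rnE_i\Big[\frac{e^2xx'}{\pi_i}\Big],\qquad \omega_i^2=\frac rn\Big(E_i\Big[\frac{e^4}{\pi_i}\Big]-\sigma_i^4\Big),\qquad t_i=\frac{\operatorname{tr}(\Sigma^{-1}\Gamma_i)}r,$$

and $\Omega_i=A\Sigma^{-1}\Gamma_i\Sigma^{-1}A'$. By Lemma A1, $\omega_i\asymp1$ and $t_i\asymp p/r$. For independent standard normal variables $U_1,\dots,U_k$, let

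$$\xi_i=\sigma_i^2+\frac{\omega_iU_i}{\sqrt r},\qquad J=\arg\max_i\xi_i,\qquad \lambda^G=\arg\max_{\lambda\in\Lambda}\sum_i(\lambda_i\xi_i-t_i\lambda_i^2).\tag{5}$$

We begin with the weights. Write $\|b\|_\Sigma^2=b'\Sigma b$.

**Theorem 1.** *Under Assumptions 1–3, the $U_i$ can be constructed on an extension of the probability space so that:*

*(a) the number of active groups is $O_P(1+p\sqrt{\ell/r})$;*

*(b) $\|\tilde\lambda-\lambda^G\|=o_P(\|\lambda^G\|)$;*

*(c) if $p^2\ell=o(r)$, then $J$ is the only active group with probability tending to one;*

*(d) if $p^2\ell/r$ is bounded away from zero, then $\|\tilde\beta-\beta_0\|_\Sigma^2=(1+o_P(1))\sum_it_i(\lambda_i^G)^2$.*

In case (c), the estimator uses one randomly selected group. The effect of this selection depends on the correlation between the loss and the score of a group,

$$\theta_i=\frac{r}{n\omega_i}\,\Omega_i^{-1/2}A\Sigma^{-1}E_i\Big[\frac{e^3x}{\pi_i}\Big].$$

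**Theorem 2.** *Suppose that Assumptions 1–3 hold and $p^2\ell=o(r)$.*

*(a) There is a vector $W\sim N(0,I_d)$, independent of the $U_i$, such that*

$$T=\theta_JU_J+(I_d-\theta_J\theta_J')^{1/2}W+o_P(1).\tag{6}$$

*If $r\ell=o(n)$, this remains true with $\hat\beta_N$ in place of $\beta_0$.*

*(b) If one variance $\sigma_{i_*}^2$ exceeds all the others by a margin of larger order than $\sqrt{\ell/r}$, then $T\xrightarrow{d}N(0,I_d)$ and*

$$\tilde\beta-\hat\beta_N=\frac1n\sum_j(w_{i_*j}-1)e_{i_*j}\Sigma^{-1}x_{i_*j}+o_P(r^{-1/2}).$$

Part (b) is the situation of [11]. The covariance of its leading term is the population version of the matrix in Theorem 5 there. We now state the main result, which needs neither a variance gap nor the condition $p^2\ell=o(r)$.

**Theorem 3.** *Under Assumptions 1–4,*

$$(A\tilde VA')^{-1/2}A(\tilde\beta-\beta_0)\xrightarrow{d}N(0,I_d).$$

*If $r+p\sqrt{r\ell}=o(n)$, the same holds with $\hat\beta_N$ in place of $\beta_0$.*

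Since the distributions may change with $r$, the convergence is uniform over all models satisfying the assumptions with the same $K$. Exact ties and near ties are included. The choice $r=n$, $\pi_i\equiv1$ gives the corresponding extension of the full-data result, Theorem 3 of [11].

The next theorem shows that the weights in (4) are needed. Call the groups *identical* if they share the distribution of $(x,e)$ and the function $\pi$; their intercepts may differ. In that case we drop the index $i$ and put

$$\kappa=\frac{2t\sqrt{2r\log k}}{\omega}\asymp p\sqrt{\frac{\log k}r}.$$

Cut $[0,1]$ at the points of a Poisson process of rate $\kappa_0$, and let $S(\kappa_0)$ be the sum of the squared lengths of the pieces. Thus $S(0)=1$. Set $S(\infty)=0$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, the groups are identical, $k\to\infty$, and $\kappa\to\kappa_0\in[0,\infty]$.*

*(a) We have $\|\tilde\lambda\|^2\xrightarrow{d}S(\kappa_0)$. If $0<\kappa_0<\infty$, the number of active groups converges in distribution to $1+\mathrm{Poisson}(\kappa_0)$, and*

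$$ES(\kappa_0)=\frac{2(\kappa_0-1+\exp(-\kappa_0))}{\kappa_0^2}<1.$$

*(b) If $\kappa_0=\infty$ and $\log\kappa=o(\log k)$, then $\kappa\|\tilde\lambda\|^2\to2$ in probability.*

*(c) If Assumption 4 also holds, then*

$$\sqrt r\,\Omega^{-1/2}A(\tilde\beta-\beta_0)\xrightarrow{d}\sqrt{S(\kappa_0)}\,W,$$

*where $W\sim N(0,I_d)$ is independent of $S(\kappa_0)$.*

By taking subsequences, we see that the one-group standardization in (c) gives a standard normal limit if and only if $p^2\log k=o(r)$.

## 4. Optimal Subsampling Strategies

### 4.1. Theoretical Method

The criteria in [11] depend on the sampling rule through the covariance of one group's score. When several groups are active, the rule also affects how many are averaged. For identical groups, the appropriate criterion is

$$R(\pi)=\frac{\omega}{\sqrt{2r\log k}}\,F(\kappa),\qquad F(\kappa)=1-\frac{1-\exp(-\kappa)}\kappa.\tag{7}$$

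For fixed $\rho\in(0,1)$, let $\Pi_\rho$ be the set of functions with $\rho r/n\le\pi\le1$ and $E\pi=r/n$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold, the groups are identical, and $k\to\infty$.*

*(a) If $\kappa\to\kappa_0\in(0,\infty]$ and $\log\kappa=o(\log k)$, then $\|\tilde\beta-\beta_0\|_\Sigma^2/R(\pi)$ converges in distribution to a variable with mean one. If moreover $\kappa_0=\infty$, then*

$$\|\tilde\beta-\beta_0\|_\Sigma^2=(1+o_P(1))\frac{\omega}{\sqrt{2r\log k}}.$$

*(b) If $r<n$ and $P(e=0)=0$, then $R$ attains its minimum on $\Pi_\rho$. Every minimizer satisfies, almost surely,*

$$\pi=\min\Big\{1,\max\Big\{\frac{\rho r}n,\ c_*D\Big\}\Big\},\qquad D=|e|\Big\{\alpha\,\frac{x'\Sigma^{-1}x}{rt}+(1-\alpha)\frac{e^2}{2\omega^2}\Big\}^{1/2}.\tag{8}$$

*Here $c_*$ is a normalizing constant, $\alpha=\kappa F'(\kappa)/F(\kappa)\in(0,1)$, and $t,\omega,\kappa$ are evaluated at the minimizer.*

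When $\Sigma=I$, the A- and L-optimal scores of [11] are both $|e|\,\|x\|$, which corresponds to $\alpha=1$. We have $\alpha\to1$ as $\kappa\to0$. As $\kappa\to\infty$, however, $\alpha\to0$, which corresponds to the score $e^2$.

### 4.2. Implementation

Uniform probabilities satisfy Assumption 4 whenever the data have either symmetry. If the errors are conditionally symmetric, any rule based only on the covariates satisfies it.

Symmetry can also be created. Suppose that $e$ is independent of $x$ in each group, and replace the data by

$$y_{ij}^\circ=(y_{i,2j}-y_{i,2j-1})/\sqrt2,\qquad x_{ij}^\circ=(x_{i,2j}-x_{i,2j-1})/\sqrt2.$$

These differences follow (1) with the same $\beta_0$, $\Sigma$ and $\sigma_i^2$, and with known intercepts equal to zero. Their errors are symmetric and independent of the covariates, and their squared errors have variance at least $\sigma_i^4$. Theorem 3 therefore applies to them with any covariate-based rule satisfying Assumption 2, however skewed the original sub-Gaussian errors are. Differencing also removes nonzero covariate means.

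**Algorithm 1.** Inference without identifying a worst group.

1. Compute $\hat\mu_i$, or form the differences and set $\hat\mu_i=0$.
2. Draw a Poisson subsample with probabilities satisfying Assumptions 2 and 4.
3. Solve (3), keeping the multipliers $\tilde\lambda$.
4. Return $\tilde\beta$ and the covariance (4).

The rule (8) involves unknown quantities. Probabilities computed from an independent pilot sample can be handled by conditioning on the pilot, provided that they satisfy Assumption 2. Pilot residuals generally violate Assumption 4, so Theorems 3 and 4(c) are not claimed for such rules.

## 5. Examples

The following examples are calculations from the theorems.

### 5.1. Skewed Data

Let $p=d=1$ and $n=r^2$. In every group, let $x$ and $e$ be independent, each equal to $2$ with probability $1/3$ and to $-1$ otherwise. Use the population version of the robust rule in [11],

$$\pi=\frac rn\Big\{(1-\rho)\frac{|ex|}{E|ex|}+\rho\Big\}.$$

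This is proportional to $|ex|+b$ for some $b>0$, and

$$E\frac{e^3x}{|ex|+b}=\frac19\Big(\frac{16}{4+b}-\frac{20}{2+b}+\frac4{1+b}\Big)=-\frac{28b+16}{9(1+b)(2+b)(4+b)}.$$

Hence, with $A=1$, we have $\theta\to\theta_0<0$. For $k=2$, the limit in (6) has mean $\theta_0E\max(U_1,U_2)\ne0$. For $k=r$, we get $T/\sqrt{2\log k}\to\theta_0$ in probability, so the coverage of normal intervals tends to zero. Both conclusions hold with either centering. Thus Assumption 4 cannot simply be deleted from Theorem 3.

### 5.2. Gaussian Data above the Threshold

Let $x\sim N(0,I_p)$ and $e\sim N(0,1)$ be independent, with $k=r$, $n=r^2$ and $p=\lceil\sqrt r\rceil$. The one-group formula predicts a squared error of order $r^{-1/2}$. Here $\kappa\asymp\sqrt{\log r}$, and Theorem 5 shows that the squared error is in fact asymptotic to $\omega/\sqrt{2r\log r}$.

Uniform sampling gives $\omega^2\to3$. Now mix a score-based rule with a uniform fraction $\rho$, and let first $r\to\infty$ and then $\rho\to0$. By dominated convergence, the A-optimal score gives $\omega^2\to E|e|\,E|e|^3\approx1.273$, and the score $e^2$ gives $\omega^2\to1$. The three squared errors are in the approximate ratio $1.73:1.13:1$.

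## 6. Conclusions

Under sub-Gaussian tails, a common covariate covariance and a sign symmetry, the subsample mini-max estimator supports normal inference without a unique worst group, in nearly the largest possible dimension. For many identical groups, the transition from selection to averaging occurs at $p^2\log k\asymp r$. It changes both the limit law and the optimal sampling rule.

We have not treated heavy tails or group-specific covariate covariances. The distribution of a contrast for asymmetric data at or above the threshold also remains open, although Theorem 1 gives the prediction loss there.

## Appendix A

Replacing $x$, $\beta$ and $A$ by $\Sigma^{-1/2}x$, $\Sigma^{1/2}\beta$ and $A\Sigma^{-1/2}$, we may assume that $\Sigma=I$ and that the singular values of $A$ are bounded above and away from zero. Constants $c,C>0$ depend only on $K$ and $d$. Matrix norms are operator norms unless marked $F$.

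A bound holds *with high probability* (w.h.p.) if, for each fixed $a>0$ and a suitable constant in the bound, it fails with probability at most $N^{-a}$ for large $r$. Put

$$\gamma=\sqrt{(p+L)/r},\qquad \epsilon=\gamma\sqrt{L/r},\qquad M_0=1+p\sqrt{\ell/r}.$$

Then $\epsilon\le\gamma^2$, and Assumption 3 gives $L^{3/2}\gamma\to0$ and $L^2\sqrt{\ell/r}\to0$.

Write $\mathbb P_if=n^{-1}\sum_jw_{ij}f(x_{ij},e_{ij})$, $\eta_i=\hat\mu_i-\mu_i$ and $\tilde b=\tilde\beta-\beta_0$. Let

$$v_{ij}=w_{ij}e_{ij}x_{ij}/n,\qquad c_i=\mathbb P_ie^2,\qquad g_i=\sum_jv_{ij},\qquad V_i=\sum_jv_{ij}v_{ij}'.$$

The losses with true and estimated intercepts are

$$q_i(b)=c_i-2g_i'b+b'H_ib,\qquad \hat q_i(b)=Q_i^*(\beta_0+b)=\hat c_i-2\hat g_i'b+b'H_ib,$$

where $\hat c_i=c_i-2\eta_i\mathbb P_ie+\eta_i^2\mathbb P_i1$ and $\hat g_i=g_i-\eta_i\mathbb P_ix$. For $u\in\mathbb R^k$, write $g(u)=\sum_iu_ig_i$, and similarly for other indexed quantities.

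Suppose that the $f_i$ have bounded subexponential norms, meaning $E_i|f_i|^m\le m!\,C^m$ for all $m$. For $\|u\|=1$ and $m\ge2$, Assumption 2 gives

$$\sum_{i,j}E|u_iw_{ij}f_i(x_{ij},e_{ij})/n|^m\le m!\,(C/r)^{m-1}.$$

Bernstein's inequality ([17], Theorem 2.10) then yields

$$P\Big(\Big|\sum_iu_i(\mathbb P_if_i-E_if_i)\Big|>s\Big)\le2\exp\{-cr\min(s^2,s)\}.\tag{A1}$$

The same bound holds for centered sums over any fixed subset of observations. We first prove four lemmas under Assumptions 1–3.

**Lemma A1.** *The $\omega_i$ and the eigenvalues of the $\Gamma_i$ lie in $[c,C]$. The following bounds hold w.h.p., simultaneously for all $i\ne l$ and $j$.*

*(i) $|e_{ij}|\le C\sqrt L$, $\|x_{ij}\|\le C\sqrt{p+L}$, $|\eta_i|\le C\sqrt{L/r}$, and $|\hat c_i-c_i|\le CL/r$.*

*(ii) For every $u$ with at most $\max(1,p/L)$ nonzero entries,*

$$\Big\|H(u)-\sum_iu_iI\Big\|+\|g(u)\|\le C\gamma\|u\|,\qquad \|\hat g(u)-g(u)\|\le C\epsilon\|u\|.$$

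*(iii) $\|rV_i-\Gamma_i\|\le CL\gamma$. If $\max_j|\tilde e_{ij}-e_{ij}|\le s\le1$, then $\|r\tilde V_i-\Gamma_i\|\le C(s+L\gamma)$.*

*(iv) $|g_i'g_l|\le C\epsilon$ and $\big|\|g_i\|^2-\operatorname{tr}V_i\big|\le C\epsilon$.*

**Proof.** The upper bounds on $\Gamma_i$ and $\omega_i$ follow from $\pi_i\ge r/(Kn)$. For a unit vector $v$ and $X=ev'x$, the Cauchy–Schwarz and Hölder inequalities give

$$Kv'\Gamma_iv\ge(E_i|X|)^2\ge(E_iX^2)^3/E_iX^4\ge c.$$

Cauchy–Schwarz and $\pi_i\le1$ also give

$$\omega_i^2\ge\max\{\sigma_i^4(1/K-r/n),\ (r/n)\operatorname{Var}_i(e^2)\}\ge c.$$

Let $z=(1,x',e)'$, so that $E_izz'=\operatorname{diag}(1,I,\sigma_i^2)$. Apply (A1) to $(v'z)^2$, with $v$ in a $1/4$-net of the unit sphere and $u$ in a $1/2$-net of the unit sphere on each allowed support. There are at most $\exp\{C(p+L)\}$ pairs. The standard net bounds ([18], Section 4.4) give, w.h.p. and for all $u$ in (ii),

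$$\Big\|\sum_iu_i(\mathbb P_izz'-E_izz')\Big\|\le C\gamma\|u\|.\tag{A2}$$

This contains the first bound of (ii).

The first two bounds of (i) follow from sub-Gaussian tails. Given the covariates, $\eta_i=\sum_ja_je_{ij}$, where $\sum_ja_j^2$ is the first diagonal entry of the inverse Gram matrix of $(1,x')'$. By (A2) with $\pi_i\equiv1$, this entry is at most $2/n$ w.h.p. Hence $|\eta_i|\le C\sqrt{L/n}$. By (A1), $|\mathbb P_ie|\le C\sqrt{L/r}$ and $\mathbb P_i1\le2$, which completes (i). Applying (A2) to the vector $(u_i\eta_i)_i$ completes (ii).

For (iii), note that $rV_i=\mathbb P_i\{re^2xx'/(n\pi_i)\}$. Inserting the indicator of $e^2\le CL$ changes nothing w.h.p., and changes the expectation by at most $1/N$ in norm. After division by $L$, the truncated quadratic forms have bounded subexponential norms. Thus (A1) and a net give the first claim. For a unit vector $v$, the triangle inequality gives

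$$\big|(v'\tilde V_iv)^{1/2}-(v'V_iv)^{1/2}\big|\le s\,(Kv'H_iv/r)^{1/2}\le Cs/\sqrt r,$$

which proves the second.

For the first bound of (iv), condition on $g_l$, apply (A1), and use $\|g_l\|\le C\gamma$. For the second, let $g_{\mathcal J}=\sum_{j\in\mathcal J}v_{ij}$. Then

$$\|g_i\|^2-\operatorname{tr}V_i=4\cdot2^{-n}\sum_{\mathcal J\subseteq\{1,\dots,n\}}g_{\mathcal J}'g_{\mathcal J^c}.$$

The two factors in each term are independent and centered. Integrating (A1), first in a fixed direction and then over a net, gives

$$(E|g_{\mathcal J}'g_{\mathcal J^c}|^L)^{1/L}\le C\sqrt{L/r}\,(E\|g_{\mathcal J^c}\|^L)^{1/L}\le C\epsilon.$$

Minkowski's and Markov's inequalities finish the proof. $\square$

**Lemma A2.** *(i) Let $f$ have at most $d+1$ coordinates, each of bounded subexponential norm. Then $\mathbb P_if$ can be coupled with a Gaussian vector of the same mean and covariance so that their distance exceeds $CL^2/r$ with probability at most $N^{-3}$.*

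*(ii) Let $\Psi(z)=1-\Phi(z)+k^{-2}$, where $\Phi$ is the standard normal distribution function. For all $z$ and all $s\ge0$,*

$$\Psi(z-s)\le\exp(4s\sqrt\ell)\,\Psi(z).\tag{A3}$$

**Proof.** We use Theorem 1.1 of Zaitsev [19] in the coupling form given by the Strassen–Dudley theorem. Let $X$ be a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $\tau$. For every $s>0$, there is a coupling with a centered Gaussian vector $Z$ of the same covariance such that

$$P(\|X-Z\|>s)\le C_m\exp\{-s/(C_m\tau)\}.$$

Split $f=f_1+f_2$, where $f_1=f\,1\{\|f\|\le CL\}$. Apply this result to the centered version of $\mathbb P_if_1$, with $\tau$ of order $L/r$ and $s$ a large multiple of $L^2/r$. Extend the resulting Gaussian vector to a Gaussian pair with the mean and covariance of $(\mathbb P_if_1,\mathbb P_if_2)$. For a large truncation constant, $E\|\mathbb P_if_2\|^2\le N^{-6}$. By Markov's inequality, $\mathbb P_if_2$ and its Gaussian counterpart each exceed $1/N$ in norm with probability at most $N^{-4}$. This proves (i).

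For $z\le2\sqrt\ell$, the Mills ratio bound gives $\Phi'(z)\le(1+z_+)(1-\Phi(z))\le4\sqrt\ell\,\Psi(z)$. For larger $z$, we have $\Phi'(z)\le k^{-2}$. Hence $-\Psi'\le4\sqrt\ell\,\Psi$ everywhere, and (ii) follows by integration. $\square$

**Lemma A3.** *Let $k\ge2$ and $f_i(B)=a_i-2\langle P_i,B\rangle+\langle B,H_iB\rangle$ on a space of matrices with the Frobenius inner product. Suppose that $I/2\preceq H_i\preceq2I$ and $\|P_i\|_F\le\gamma_0$. Let $B_{-i}$ minimize $f_{-i}=\max_{l\ne i}f_l$, and put $h_i=f_i(B_{-i})-f_{-i}(B_{-i})$. Then $\|B_{-i}\|_F\le2\gamma_0$, and every weight vector satisfies*

$$\lambda_i=0\ \text{ if }h_i<0,\qquad \lambda_i\ge\min\{1,\ h_i/(C\gamma_0^2)\}.$$

**Proof.** Let $B_*$ be the mini-max solution and $\tau$ its value. Since $B_*=H(\lambda)^{-1}\sum_l\lambda_lP_l$, we have $\|B_*\|_F\le2\gamma_0$. The same argument applies to $B_{-i}$. On this ball, every $f_l$ is $C\gamma_0$-Lipschitz.

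If $h_i<0$, then $B_{-i}$ also solves the full problem and $f_i(B_*)<\tau$. Hence $\lambda_i=0$.

Suppose that $h_i>0$ and $\lambda_i<1$. Some other group is active, so $f_{-i}(B_*)=\tau\ge f_i(B_*)$. The Lipschitz bound gives $h_i\le C\gamma_0\|B_*-B_{-i}\|_F$. On the other hand,

$$\tau\le\sum_l\lambda_lf_l(B_{-i})\le f_{-i}(B_{-i})+\lambda_ih_i.$$

Strong convexity of $f_{-i}$ therefore gives $\frac12\|B_*-B_{-i}\|_F^2\le\lambda_ih_i$. Combining the two bounds yields $h_i\le C\gamma_0^2\lambda_i$. $\square$

We also need an auxiliary problem. Let $G_i$ be the $p\times N$ matrix whose column $(i,j)$ is $v_{ij}$ and whose columns for the other groups are zero. Thus $G_iG_i'=V_i$, and $G_iG_l'=0$ for $i\ne l$. Define

$$\bar q_i(B)=c_i-2\langle G_i,B\rangle+\langle B,H_iB\rangle,\qquad B\in\mathbb R^{p\times N}.\tag{A4}$$

Let $\lambda^0$ be its weight vector of smallest norm, and put $H_0=H(\lambda^0)$. Its mini-max solution is $B^0=H_0^{-1}G(\lambda^0)$.

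**Lemma A4.** *Both $\tilde\lambda$ and $\lambda^0$ have $O_P(M_0)$ nonzero entries.*

**Proof.** Assume $k\ge2$, and take $f_i=\hat q_i$ or $f_i=\bar q_i$. Let $\mathcal E_i$ be the event that $f_i$ satisfies the hypotheses of Lemma A3 with $\gamma_0=C\gamma$, that $|\hat c_i-c_i|\le CL/r$, and that $\|\hat g_i-g_i\|\le C\epsilon$. This event depends only on group $i$. By Lemma A1, it fails with probability at most $N^{-3}$. Put $s_0=(r\ell)^{-1/2}$.

Condition on all groups other than $i$, and suppose that their events $\mathcal E_l$ hold. Then $B=B_{-i}$ and $f_{-i}(B)$ are fixed, and $\|B\|_F\le C\gamma$. In the first problem, on $\mathcal E_i$,

$$f_i(B)=\mathbb P_i\varphi+O(L/r+\gamma\epsilon),\qquad \varphi=(e-x'B)^2,$$

and the remainder is $o(s_0)$. In the second problem, the columns of $B$ for group $i$ vanish, so $f_i(B)=\mathbb P_i\varphi$ with $\varphi=e^2+\|B'x\|^2$.

In both cases, $\varphi-e^2$ has subexponential norm $O(\gamma)$. Hence $\mathbb P_i\varphi$ has standard deviation $(\omega_i+O(\gamma))/\sqrt r$. Since $L^2/r=o(s_0)$, Lemma A2(i) places $h_i$ within $s_0$ of a Gaussian variable with this standard deviation, except with conditional probability $2N^{-3}$. Applying (A3) to a shift of $3s_0$ gives

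$$P(h_i\ge0\mid\text{other groups})\le C\,P(h_i>s_0\mid\text{other groups})+Ck^{-2}.$$

Let $\mathcal E=\bigcap_i\mathcal E_i$. Integrate, sum over $i$, and use both conclusions of Lemma A3 together with $\sum_i\lambda_i=1$:

$$E\big[1_{\mathcal E}\#\{i:\lambda_i>0\}\big]\le C\,E\big[1_{\mathcal E}\#\{i:h_i>s_0\}\big]+C\le C(1+\gamma^2/s_0)\le CM_0.$$

Markov's inequality completes the proof. $\square$

For the remaining proofs, apply Lemma A2(i) independently in each group to $f=(e^2,eAx)$. We obtain independent Gaussian pairs $(U_i,Z_i)$ with $U_i\sim N(0,1)$, $Z_i\sim N(0,I_d)$ and $EU_iZ_i=\theta_i$. With probability tending to one,

$$\max_i\big\{|c_i-\xi_i|+\|Ag_i-r^{-1/2}\Omega_i^{1/2}Z_i\|\big\}\le CL^2/r.\tag{A5}$$

We work on this event and on the event of Lemma A1.

By passing to subsequences, it suffices to consider **Case I**, where $p^2\ell/r\to0$, and **Case II**, where $p^2\ell/r$ is bounded away from zero. In Case II, $M_0^2L^2/p=O(pL^3/r)\to0$. We can therefore choose $M$ with $M/M_0\to\infty$ and $M^2L^2=o(p)$. Then

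$$2M\le p/L,\qquad t_i\asymp\gamma^2\asymp p/r,\qquad \epsilon+L^2/r=o(\gamma^2/M).\tag{A6}$$

By Lemma A4, we may also assume in Case II that $\tilde\lambda$ and $\lambda^0$ have at most $M$ nonzero entries. Their squared norms are then at least $1/M$.

**Proof of Theorem 1.** Part (a) is Lemma A4.

*Case I.* We may assume $k\ge2$. Conditioning on the $\xi_l$ with $l\ne i$ and using (A3), we get

$$P\Big(0\le\xi_i-\max_{l\ne i}\xi_l\le s\Big)\le Cs\sqrt{r\ell}\,\{P(J=i)+k^{-2}\}.$$

After summing over $i$, the two largest $\xi_i$ are within $s$ of each other with probability at most $Cs\sqrt{r\ell}$. This tends to zero when $s$ is any fixed multiple of $\gamma^2+L^2/r$.

Since $\|\tilde b\|\le C\gamma$, we have $|\hat q_i(\tilde b)-\xi_i|\le C(\gamma^2+L^2/r)$ for all $i$. Hence, with probability tending to one, only $J$ attains the largest loss. Also, $\xi_J-2t_J>\xi_l$ for all $l\ne J$ with probability tending to one, and then $\lambda^G$ is the same vertex of $\Lambda$. This proves (c), and (b) in Case I.

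*Case II.* If $u$ has at most $2M$ nonzero entries, Lemma A1(iii)–(iv) and (A6) give

$$\|g(u)\|^2=\sum_iu_i^2\operatorname{tr}V_i+O(M\epsilon\|u\|^2)=(1+o(1))\sum_it_iu_i^2.\tag{A7}$$

Since $\tilde b=H(\tilde\lambda)^{-1}\hat g(\tilde\lambda)$, Lemma A1(ii) gives

$$\|\tilde b\|\le C\gamma\|\tilde\lambda\|,\qquad \|\tilde b-g(\tilde\lambda)\|\le C(\gamma^2\|\tilde\lambda\|^2+\epsilon\|\tilde\lambda\|).\tag{A8}$$

Consequently, uniformly in $i$,

$$\hat g_i'\tilde b=\tilde\lambda_i\operatorname{tr}V_i+O(\epsilon+\gamma^3\|\tilde\lambda\|^2),\qquad \tilde b'H_i\tilde b=\|\tilde b\|^2+O(\gamma^3\|\tilde\lambda\|^2).$$

Together with (A5), (A6) and $\|\tilde\lambda\|^2\ge1/M$, this yields

$$\hat q_i(\tilde b)=\|\tilde b\|^2+\xi_i+\chi_i-2t_i\tilde\lambda_i,\qquad |\chi_i|\le o(\gamma^2)(\tilde\lambda_i+\|\tilde\lambda\|^2).\tag{A9}$$

Put $u=\tilde\lambda-\lambda^G$. The optimality conditions for the two weight vectors give $\sum_iu_i\hat q_i(\tilde b)\ge0$ and $\sum_iu_i(\xi_i-2t_i\lambda_i^G)\le0$. Subtracting, and using $\sum_iu_i=0$ and $\sum_i|u_i|\le2$, we obtain

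$$2\sum_it_iu_i^2\le\sum_iu_i\chi_i\le o(\gamma^2)\big(\|u\|\|\tilde\lambda\|+2\|\tilde\lambda\|^2\big).$$

Thus $\|u\|=o(\|\tilde\lambda\|)$, which proves (b). Part (d) follows from (b), (A7) and (A8). $\square$

**Proof of Theorem 2.** By Theorem 1(c), with probability tending to one,

$$\tilde b=H_J^{-1}\hat g_J=g_J+O(\gamma^2),\tag{A10}$$

and $\sqrt{r\ell}\,\gamma^2\to0$. By (A5), $\sqrt rA\tilde b=\Omega_J^{1/2}Z_J+o_P(1)$.

Next, $|\tilde e_{ij}-e_{ij}|\le|\eta_i|+\|x_{ij}\|\|\tilde b\|\le C\sqrt r\gamma^2$. Lemma A1(iii) gives

$$\|r\tilde V-\Gamma_J\|\le C(\sqrt r\gamma^2+L\gamma)=o(\ell^{-1/2}).$$

Since $\max_i\|Z_i\|=O_P(\sqrt\ell)$, it follows that $T=Z_J+o_P(1)$. Write $Z_i=\theta_iU_i+(I_d-\theta_i\theta_i')^{1/2}W_i$, with standard normal vectors $W_i$ independent of all the $U_l$. Taking $W=W_J$ proves (6).

The same argument with $r=n$ and $\pi_i\equiv1$ gives $A(\hat\beta_N-\beta_0)=O_P(\sqrt{\ell/n})$. This is $o_P(r^{-1/2})$ if $r\ell=o(n)$, which completes (a).

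Under the margin condition, $\max_i|U_i|=O_P(\sqrt\ell)$ implies $P(J=i_*)\to1$, both for the subsample and for the full data. Hence $T=Z_{i_*}+o_P(1)$. Subtracting the two versions of (A10) proves the expansion in (b). $\square$

**Proof of Theorem 3.** Assumption 4 gives $\theta_i=0$, so Theorem 2 proves the first assertion in Case I. Consider Case II.

*Step 1: Random signs.* Generate the data and the sampling indicators, and let $\mathcal G$ be their sigma-field. Draw a vector $\mathbf s=(s_{ij})$ of independent uniform signs. Apply the symmetry of group $i$ to observation $(i,j)$ whenever $s_{ij}=-1$. By Assumption 4, the joint distribution of the data and indicators is unchanged, so we may compute the estimator from the transformed data.

The quantities $c_i,H_i,V_i$ are unchanged by this transformation. Construct $G_i$, $\lambda^0$ and $B^0$ from the untransformed data. They are $\mathcal G$-measurable, and $g_i=G_i\mathbf s$. Put

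$$\nu=\|\lambda^0\|,\qquad b^0=B^0\mathbf s=H_0^{-1}g(\lambda^0),\qquad \hat b^0=H_0^{-1}\hat g(\lambda^0).$$

Since $G(\lambda^0)G(\lambda^0)'=\sum_i(\lambda_i^0)^2V_i$, on a $\mathcal G$-measurable event of probability tending to one,

$$\|G_i\|\le C/\sqrt r,\qquad \|B^0\|\le C\nu/\sqrt r.\tag{A11}$$

Lemma A1(ii) also gives $\|\hat b^0\|\le C\nu\gamma$ and $\|\hat b^0-b^0\|\le C\nu\epsilon$.

We have $q_i(b^0)=c_i+\mathbf s'Q\mathbf s$ with $Q=(H_iB^0-2G_i)'B^0$, and its conditional mean is $\bar q_i(B^0)$. The Hanson–Wright inequality ([18], Theorem 6.2.1) states that, for a fixed matrix $Q$,

$$P(|\mathbf s'Q\mathbf s-\operatorname{tr}Q|>s)\le2\exp\{-c\min(s^2/\|Q\|_F^2,\ s/\|Q\|)\}.$$

Here $Q$ has rank at most $p$ and norm at most $C\nu/r$. Thus $|q_i(b^0)-\bar q_i(B^0)|\le C\nu\epsilon$ for all $i$, with probability tending to one. Moreover,

$$|\hat q_i(\hat b^0)-q_i(b^0)|\le C(L/r+\nu\gamma\epsilon),$$

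and $L/r\le\nu\epsilon$ because $\nu^2p\ge p/M\ge L$. Hence

$$\max_i|\hat q_i(\hat b^0)-\bar q_i(B^0)|\le C\nu\epsilon.\tag{A12}$$

*Step 2: Stability of the weights.* Put $u=\tilde\lambda-\lambda^0$ and

$$\Delta=H(\tilde\lambda)(\tilde b-\hat b^0)=\hat g(u)-H(u)\hat b^0.$$

The vector $u$ sums to zero and has at most $2M$ nonzero entries, so $\|H(u)\|\le C\gamma\|u\|$. Therefore $\|\Delta-g(u)\|\le C\gamma^2\|u\|$, and (A7) gives $\|\Delta\|\asymp\gamma\|u\|$.

Completing the square and using the optimality of $\tilde\lambda$ in (2), we find

$$\sum_i\tilde\lambda_i\hat q_i(\hat b^0)-\Delta'H(\tilde\lambda)^{-1}\Delta=\min_b\sum_i\tilde\lambda_i\hat q_i(b)\ge\min_b\sum_i\lambda_i^0\hat q_i(b)=\sum_i\lambda_i^0\hat q_i(\hat b^0).$$

Also, $\sum_iu_i\bar q_i(B^0)\le0$, because $\lambda^0$ is supported on the maximizers of $\bar q_i(B^0)$. With (A12), these inequalities give

$$c\gamma^2\|u\|^2\le\sum_iu_i\{\hat q_i(\hat b^0)-\bar q_i(B^0)\}\le C\nu\epsilon\sqrt M\|u\|.$$

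It follows that

$$\|u\|\le C\nu\sqrt{ML/p}=o(\nu).\tag{A13}$$

*Step 3: Approximation in given directions.* Let $v$ range over the normalized rows of $A$ and the normalized nonzero untransformed covariates. These are at most $N+d$ unit vectors, all $\mathcal G$-measurable. Hoeffding's inequality states that $P(|a'\mathbf s|>s\|a\|)\le2\exp(-s^2/2)$ for a fixed vector $a$. With (A11), it shows that, with probability tending to one, for all these $v$ and all $i$,

$$|v'H_0^{-1}(G_i-H_iB^0)\mathbf s|+|v'b^0|\le C\sqrt{L/r}.\tag{A14}$$

We have

$$\tilde b-\hat b^0=H_0^{-1}\Delta-H_0^{-1}H(u)H(\tilde\lambda)^{-1}\Delta,\qquad \Delta=\sum_iu_i(G_i-H_iB^0)\mathbf s+O(\epsilon\|u\|).$$

Using (A13), (A14) and $p\le r$, we obtain

$$\begin{aligned}|v'(\tilde b-b^0)|&\le C\big(\sqrt{ML/r}\,\|u\|+\gamma^2\|u\|^2+\nu\epsilon\big)\\&\le\frac{C\nu}{\sqrt r}\Big(\frac{ML}{\sqrt p}+\gamma\sqrt L\Big)=o\Big(\frac\nu{\sqrt r}\Big).\end{aligned}\tag{A15}$$

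*Step 4: Normal limit and studentization.* Given $\mathcal G$, the vector $Ab^0=AB^0\mathbf s$ is a sum of independent centered vectors. By Lemma A1(i), each has norm at most $C\nu\epsilon=o(\nu/\sqrt r)$. Its conditional covariance is

$$AH_0^{-1}\Big\{\sum_i(\lambda_i^0)^2V_i\Big\}H_0^{-1}A'=\Omega^0+o(\nu^2/r),\qquad \Omega^0=\frac1r\sum_i(\lambda_i^0)^2\Omega_i.$$

The eigenvalues of $\Omega^0$ are of order $\nu^2/r$. By the Lindeberg–Feller theorem, the conditional law of $(\Omega^0)^{-1/2}Ab^0$ converges in probability to $N(0,I_d)$. By (A15), replacing $b^0$ by $\tilde b$ changes this vector by $o_P(1)$.

Applying (A14) and (A15) to the covariate directions gives $\max_{i,j}|x_{ij}'\tilde b|\le C\gamma\sqrt L\to0$. Lemma A1(iii) then gives $\max_i\|r\tilde V_i-\Gamma_i\|\to0$. By (A13), $\sum_i|\tilde\lambda_i^2-(\lambda_i^0)^2|=o(\nu^2)$. Hence $A\tilde VA'=\Omega^0+o_P(\nu^2/r)$, and the first assertion follows.

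*Step 5: Centering at the full-data estimator.* In both cases, the eigenvalues of $A\tilde VA'$ are of order $\|\tilde\lambda\|^2/r$. Theorem 1(a) therefore gives $\|(A\tilde VA')^{-1/2}\|=O_P(\sqrt{rM_0})$. The first assertion with $r=n$ and $\pi_i\equiv1$ gives $A(\hat\beta_N-\beta_0)=O_P(n^{-1/2})$. The product of these two bounds tends to zero when $rM_0=o(n)$. $\square$

**Proof of Theorem 4.** If $\kappa_0=0$, the claims follow from Theorems 1(c) and 2. Otherwise we are in Case II.

The vector $\lambda^G$ is the Euclidean projection of $(\xi_i/(2t))_i$ onto $\Lambda$. It has the form $\lambda_i^G=(\xi_i/(2t)-\tau)_+$ for some $\tau$. Arrange the coordinates in decreasing order and put $\zeta_l=l(\xi_{(l)}-\xi_{(l+1)})/(2t)$, with $\zeta_k=\infty$. Solving for $\tau$ shows that the support size and the ordered weights are

$$m=\min\{j:\zeta_1+\dots+\zeta_j\ge1\},\qquad \lambda_{(i)}^G=\sum_{l=i}^m\frac{\zeta_l^*}l.\tag{A16}$$

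Here $\zeta_l^*=\zeta_l$ for $l<m$, and $\zeta_m^*=1-\sum_{l<m}\zeta_l\le\zeta_m$.

Write $U_i=\psi(X_i)$, where the $X_i$ are independent standard exponentials and $\psi(z)=\Phi^{-1}(1-\exp(-z))$. The Mills ratio gives $\psi'(z)\sim(2z)^{-1/2}$ as $z\to\infty$. Rényi's representation [20] states that the variables $X_l^*=l(X_{(l)}-X_{(l+1)})$, with $X_{(k+1)}=0$, are independent standard exponentials. If $\log m_1=o(\log k)$, then $X_{(l)}/\log k\to1$ in probability, uniformly for $l\le m_1+1$. The mean value theorem yields

$$\zeta_l=(1+o_P(1))X_l^*/\kappa\quad\text{uniformly for }l\le m_1.\tag{A17}$$

Suppose that $\kappa_0<\infty$. By (A9) and the optimality conditions, $\tilde\lambda$ is exactly the projection of $((\xi_i+\chi_i)/(2t))_i$, where $\max_i|\chi_i|/t\to0$. This perturbation changes each fixed $\zeta_l$ by $o_P(1)$. Thus, for $\tilde\lambda$ as well, the partial sums in (A16) converge to the points of a Poisson process of rate $\kappa_0$. Almost surely, none of these points equals one. Hence $m-1$ converges to $\mathrm{Poisson}(\kappa_0)$, and the $\zeta_l^*$ converge jointly with it to the lengths of the pieces of $[0,1]$.

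Given $m$, these lengths are uniform on the simplex. The linear map in (A16) is a bijection from the simplex onto its decreasing part. The limiting ordered weights therefore have the law of the ordered lengths, and $\|\tilde\lambda\|^2\xrightarrow{d}S(\kappa_0)$. The conditional mean of $S(\kappa_0)$ is $2/(m+1)$, so

$$ES(\kappa_0)=2\int_0^1s\exp\{\kappa_0(s-1)\}\,ds=\frac{2(\kappa_0-1+\exp(-\kappa_0))}{\kappa_0^2}.$$

Suppose that $\kappa_0=\infty$. For each fixed $j$,

$$\|\lambda^G\|^2\le\lambda_{(1)}^G\le\frac1j+\frac{\xi_{(1)}-\xi_{(j)}}{2t}=\frac1j+o_P(1).$$

Together with Theorem 1(b), this completes (a).

For (b), take $m_1=\lceil2\kappa\rceil$ in (A17). The law of large numbers gives $m/\kappa\to1$ in probability. Define

$$\Xi(j)=\sum_{i\le j}\Big(\sum_{l=i}^j\frac{X_l^*}l\Big)^2.$$

By (A16), $\kappa^2\|\lambda^G\|^2$ lies between $(1+o_P(1))\Xi(m-1)$ and $(1+o_P(1))\Xi(m)$. By Rényi's representation, $\Xi(j)$ has the law of a sum of $j$ independent squared standard exponentials. Hence $\Xi(j)/j\to2$ in probability. Since $\Xi$ is increasing, $\kappa\|\lambda^G\|^2\to2$, and Theorem 1(b) transfers this limit to $\tilde\lambda$.

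For (c), Step 4 of the preceding proof has $\Omega^0=\nu^2\Omega/r$. The normal limit there is conditional on $\mathcal G$, and $\nu$ is $\mathcal G$-measurable with $\nu/\|\tilde\lambda\|\to1$. The claim follows from (a). $\square$

**Proof of Theorem 5.** By Theorem 1, the loss equals $(1+o_P(1))t\|\tilde\lambda\|^2$. The definition of $\kappa$ gives

$$R(\pi)=\frac{2t(\kappa-1+\exp(-\kappa))}{\kappa^2}.$$

Part (a) now follows from Theorem 4(a)–(b).

The function $F(\kappa)=\int_0^1\{1-\exp(-\kappa s)\}\,ds$ is strictly increasing and strictly concave, with $F(0)=0$. Thus $0<\alpha<1$. Regarding $R$ as a function of $(t,\omega^2)$, we have

$$\frac{\partial\log R}{\partial t}=\frac\alpha t>0,\qquad \frac{\partial\log R}{\partial\omega^2}=\frac{1-\alpha}{2\omega^2}>0.\tag{A18}$$

The set $\Pi_\rho$ is convex and weakly compact in $L^2$. On it, $t$ and $\omega^2$ are convex and norm-continuous, and hence weakly lower semicontinuous. Since $R$ is continuous and increasing in both, it attains its minimum.

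Fix a minimizer $\pi^*$ and the corresponding $D$. Suppose that some $\pi\in\Pi_\rho$ had $E[D^2/\pi]<E[D^2/\pi^*]$. Convexity and (A18) would make the derivative of $R$ from $\pi^*$ toward $\pi$ negative, which is impossible. Thus $\pi^*$ minimizes $E[D^2/\pi]$ over $\Pi_\rho$.

Since $D>0$ almost surely, continuity gives a constant $c_*$ for which the function in (8) has mean $r/n$. That function uniquely minimizes $D^2/\pi+\pi/c_*^2$ pointwise on $[\rho r/n,1]$. Taking expectations shows that it equals $\pi^*$ almost surely. $\square$
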